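\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{phase}{Phase}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\TopEig}{\mathsf{TopEig}}

\title{Federated Mixed Regression without Anchor Clients:\\ Global Convergence at the Oracle Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider federated learning when each client draws its data from one of $k$ unknown regression models in $\R^d$, with unknown and heterogeneous sub-Gaussian features and noise. The globally convergent algorithm of Su, Xu and Yang needs anchor clients with $\tilde\Omega(k)$ data points, a size later reduced to $\tilde\Omega(\sqrt k)$, and its error bound does not vanish as clients of bounded size are added. We give a polynomial-time algorithm for the same model that needs only $O(\log k)$ points per client when the clusters have comparable sizes. From any initialization, it estimates the $j$-th model to within $O(\sigma\sqrt{d/N_j})$, where $\sigma$ is the noise level and $N_j$ counts the points on the participating clients of cluster $j$. This is the rate attainable with known cluster labels. The order $\log k$ of the local sample size cannot be lowered. The two main ingredients are a compressed tensor test that compares the gradients of two clients, and multilinear interpolation weights that cancel the bias of misclustering without knowledge of the noise distribution.
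\end{abstract}

\section{Introduction}

In federated learning (FL) \cite{McM17}, a server trains models with many clients, most of which hold little data. When the clients form a few unknown clusters, one would like to train one model per cluster \cite{GCYR20}. This raises two questions. How much data must a single client hold before the clusters can be found efficiently? And how much accuracy is lost by not knowing them?

Su, Xu and Yang \cite{SXY22} addressed these questions for mixed regression with $M$ clients, local sample sizes $n_1,\dots,n_M$, and $N=\sum_i n_i$. Their algorithm converges from any initialization, provided that each cluster has an \emph{anchor} client with $\tilde\Omega(k)$ points. Their main theorem \cite[Theorem 3]{SXY22} bounds the final error by a constant times
\begin{equation}\label{eq:old}
\frac{\sigma\kappa}{\rho}\,\nu\log\frac e\nu,
\qquad
\nu=\frac{4k}{N}\sum_{i=1}^M n_ie^{-cn_i}+\frac CN\Big(dk\log k\sum_{i=1}^M n_i^2\Big)^{1/2},
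\end{equation}
where $\rho$ is the smallest share of the data held by a cluster and $\kappa\ge1$ depends on the local updates. If all clients hold $n$ points and $\rho\asymp1/k$, the bound is at least of order
\[
\sigma k^2e^{-cn}+\sigma\sqrt{dk^3\log k/M}.
\]
The first term does not decrease with $M$, and the second does not decrease with $n$. An oracle that knows the labels achieves $\sigma\sqrt{dk/(nM)}$. We show that the oracle rate is attainable in polynomial time, with no anchor clients.

\paragraph{Contributions}
We work in the model of \cite{SXY22}. For this summary, suppose that the clusters have comparable sizes, that the confidence level is constant, and that $\gamma>0$ is any fixed number.
\begin{itemize}
\item We find coarse estimates of all $k$ models in polynomial time, using $\tilde O(dk^2)$ clients with two points and $O(k^{4+\gamma})$ clients with $O(\log k)$ points (Theorem~\ref{thm:one}). To our knowledge, the smallest local size previously known to allow polynomial time in this model is $\tilde O(\sqrt k)$ \cite{JSKDO24}.
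\item We refine these estimates to error $O(\sigma\sqrt{d/N_j})$, again with $O(\log k)$ points per client (Theorems~\ref{thm:two} and~\ref{thm:main}). The local size does not grow with the accuracy or with $M$. The bound has no misclustering term and no penalty for unequal sizes among these clients.
\item We show that the local size $O(\log k)$ in these guarantees cannot be replaced by $o(\log k)$, for any estimator (Theorem~\ref{thm:lower}).
\end{itemize}

\section{Related Work}

\noindent{\bf Mixed Regression with Small Batches:}
For isotropic features, Kong et al.\ \cite{KSSKO20} cluster batches of size $\tilde\Omega(\sqrt k)$. For standard Gaussian features, \cite{KSKO20} reach size $\tilde\Omega(mk^{1/m})$ in time $\mathrm{poly}(d,k^{m^2})$, which is quasi-polynomial at logarithmic batch size. Their final step attains the oracle rate up to logarithmic factors, but needs batches of size $\Omega(\log(kM))$. Diakonikolas et al.\ \cite{DKKLP25} obtain a similar tradeoff between batch size and time for isotropic features with certifiably bounded moments, and allow adversarial batches.

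The closest result with cluster-dependent covariances is due to Jain et al.\ \cite{JSKDO24}. They reach error $\varepsilon\sigma$ with batches of size $\tilde\Omega(\sqrt k/\varepsilon^2)$. Their algorithm follows one batch, tests which other batches have a similar gradient, and averages those gradients. Our first phase keeps this outer loop and replaces the test. Their result is stronger than ours in other respects: it allows heavy tails, needs no separation, and uses fewer batches of the larger size.

\medskip
\noindent{\bf Implicit Moment Tensors:}
Li and Liu \cite{LL22} introduced the iterative projection that we use to compress high tensor powers. They used it to test whether the difference of two samples has mean zero. Their mixture components are translates of one distribution that the learner can sample. Related recursions learn the density of a mixture of linear regressions from single samples in polynomial time \cite{DK25,CQW26}, and recover the slopes when there is no noise \cite{CQW26}. These last results use Hermite polynomials and need standard Gaussian features. In our setting the laws are unknown and may differ between clients.

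\medskip
\noindent{\bf Local Refinement and Misclustering Bias:}
The guarantees for hard clustering in \cite{GCYR20,SXY22} have an error floor when the local size is fixed. Such bias is a classical feature of hard classification \cite{BW78,BM15}. Analyses of federated EM assume Gaussian features and noise, and either two symmetric components \cite{RGO24} or a warm start and a signal-to-noise ratio of at least order $\sqrt k$ \cite{TCK24}. Using repeated measurements to build moment conditions that isolate a latent type is an established idea in econometrics \cite{Bon12,BJR16}. Our weights are in this spirit. They are built from the design of a single client, through the Hadamard extension that appears in work on mixtures of product distributions \cite{GS22}.

\section{Problem Formulation}

A parameter server (PS) communicates with $M$ independent clients. Client $i$ has a hidden label $z_i\in[k]$, where $k\ge2$ and $\PP(z_i=j)=p_j\ge p$. It holds a deterministic number $n_i$ of points
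\[
y_{is}=\ip{x_{is}}{\theta^*_{z_i}}+\zeta_{is},\qquad s\in[n_i].
\]
Any feature map is absorbed into $x_{is}\in\R^d$. Given $z_i=j$, the features and noises of client $i$ are mutually independent and satisfy, for all $u\in\R^d$,
\begin{gather*}
\E[x_{is}x_{is}^\top]=\Sigma_j,\qquad \alpha I\preceq\Sigma_j\preceq\beta I,\qquad
\|\ip{x_{is}}u\|_{\psi_2}\le C_0\sqrt\beta\,\|u\|,\\
\E\zeta_{is}=0,\qquad \E\zeta_{is}^2\le\sigma^2,\qquad \|\zeta_{is}\|_{\psi_2}\le C_0\sigma .
\end{gather*}
Their laws are otherwise arbitrary, and may differ between clients of one cluster. We assume $\|\theta_j^*\|\le R$ and $\|\theta_j^*-\theta_{j'}^*\|\ge\Delta$ for $j\ne j'$. As in \cite{SXY22}, the ratios $\beta/\alpha$, $R/\Delta$ and $\sigma/\Delta$ are bounded by a constant, which we also call $C_0$. The algorithm is given $k$ and these bounds. We rescale features and responses so that
\[
\beta=1,\qquad R=1/2 .
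\]
Then $\alpha$ and $\Delta$ lie between a positive constant and $1$, and $\sigma\le C_0$.

Our algorithm has an integer parameter $n$, which can be taken logarithmic. A client is \emph{regular} if $n_i\ge4n$. Let $M_+$ be the number of regular clients and $M_2$ the number of clients with at least two points. Put
\[
N_j=\sum_{i\text{ regular},\ z_i=j}n_i,\qquad N_+=\sum_{j=1}^kN_j .
\]

\noindent{\bf Notations:}
The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. Positive constants $c,C$ may change between lines. They depend only on $C_0$ and on the fixed numbers $\gamma,\epsilon_0$ introduced below. For $k$-tuples, $\dist(\theta,\theta')$ is the minimum over relabelings of $\max_j\|\theta_j-\theta_j'\|$. For a set $\calD$ of points, let
\[
g(\calD,\theta)=\frac1{|\calD|}\sum_{(x,y)\in\calD}(y-\ip x\theta)\,x,
\qquad
\mu_j(\theta)=\Sigma_j(\theta_j^*-\theta).
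\]
We call $g$ a gradient, ignoring its sign. Its mean in cluster $j$ is $\mu_j(\theta)$.

Fix $\delta\in(0,1/2)$ and let $L=\lceil4\log(4/\delta)\rceil$. Given $L$ candidates in a metric space, the \emph{majority rule} selects the one that has the smallest closed ball around it containing more than half of the candidates. If more than half lie within $r$ of a target, the triangle inequality puts the selected one within $3r$. If the candidates are independent and each is within $r$ with probability at least $0.9$, Hoeffding's inequality shows that this happens with probability at least $1-\delta/4$. This device is standard \cite{HS16}.

\section{Main Results}

Like the algorithm of \cite{SXY22}, ours has a coarse phase and a refinement phase.
\begin{itemize}
\item Phase~\ref{ph:one} runs gradient descent on behalf of a few ordinary regular clients, which we call \emph{pilots}. It reads at most the first $n$ points of any client.
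\item Phase~\ref{ph:two} runs weighted gradient descent on the remaining data of the regular clients.
\end{itemize}

\subsection{Federated tensor descent}

A pilot in cluster $j$ has too few points to estimate $\mu_j(\theta)$, even after projection onto the span of $\mu_1(\theta),\dots,\mu_k(\theta)$. It must instead recognize clients whose mean gradient is close to its own. The usual statistic is the inner product of two independent gradient differences. With $b$ points per gradient its noise is of order $\sqrt k/b$, which leads to the $\sqrt k$ in earlier work.

We use the tensor product of $\ell\asymp\log(1/p)$ independent gradient differences, compressed to at most $k^2$ coordinates. For two clients of one cluster, its size is at most about $k(C/\sqrt b)^\ell$. For two clients with distant mean gradients, it is at least $c^\ell$. So a constant $b$ suffices.

We want to learn the compression from single clients, where each cluster has weight at least $p$. Among pairs of clients the weights would be as small as $p^2$. For this purpose we use the identity
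\begin{equation}\label{eq:J}
\begin{pmatrix}1\\ v\end{pmatrix}^{\!\top}J(w)\begin{pmatrix}1\\ v'\end{pmatrix}=\ip w{v-v'},
\qquad\text{where}\quad
J(w)=\begin{pmatrix}0&-w^\top\\ w&0\end{pmatrix}.
\end{equation}

For pairs $a_i,a_i'\in\R^D$, $i\in[m]$, let $\TopEig_B(\{a_i,a_i'\})$ be a matrix whose rows are orthonormal eigenvectors for the $\min\{k,D\}$ largest eigenvalues of
\begin{equation}\label{eq:Yhat}
\hat Y=\frac1{2m}\sum_{i=1}^m\big(a_ia_i'^\top+a_i'a_i^\top\big)\ind{\|a_i\|\|a_i'\|\le B}.
\end{equation}
A client is \emph{fresh} if it has not been used before. Clients are chosen without looking at their data. The parameters below are set in Appendix~\ref{app:param}.

\begin{phase}[Federated tensor descent]\label{ph:one}
The PS chooses $n_H$ regular clients as pilots and starts each at $\theta_0$. It then updates the iterate $\theta$ of each pilot $T_1$ times as follows. Within one update, the same fresh clients serve all pilots.
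\begin{enumerate}
\item Each of $m_1$ fresh clients sends two single-point gradients $a_i,a_i'$ at $\theta$. The PS sets $U^\top=\TopEig_{B_1}(\{a_i,a_i'\})$. Below, a \emph{block gradient} is a vector $h=U^\top g(\calD,\theta)$, where $\calD$ consists of $b$ unused points of one client. We write $\tilde h=(1,h)$.
\item Set $\Gamma_0=1$. For $s=1,\dots,\ell$, each of $m_2$ fresh regular clients sends $2s$ block gradients. The PS forms
\[
a_i=(\Gamma_{s-1}\otimes I)(\tilde h_{i,1}\otimes\dots\otimes\tilde h_{i,s}),\qquad
a_i'=(\Gamma_{s-1}\otimes I)(\tilde h_{i,s+1}\otimes\dots\otimes\tilde h_{i,2s}).
\]
It sets $\Pi_s=\TopEig_{B_2}(\{a_i,a_i'\})$ and $\Gamma_s=\Pi_s(\Gamma_{s-1}\otimes I)$.
\item The pilot sends block gradients $h_1,\dots,h_{2\ell}$. Each of $m_2$ fresh regular clients sends block gradients $h_{i,0},\dots,h_{i,2\ell}$. Client $i$ is \emph{accepted} if, for every $S\subset[2\ell]$ with $|S|=\ell$,
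\[
\|Z_S\|_F<\tfrac12(\epsilon^2/4)^\ell,\qquad\text{where}\quad
Z_S=\Gamma_\ell\Big(\bigotimes_{s\in S}J(h_s-h_{i,s})\Big)\Gamma_\ell^\top .
\]
\item Let $\bar h$ be the average of $h_{i,0}$ over the accepted clients, or $0$ if there are none. Replace $\theta$ by the projection of $\theta+U\bar h$ onto the ball of radius $R$ about the origin.
\end{enumerate}
A run returns a maximal $\Delta/2$-separated subset of the final iterates, or an arbitrary $k$-tuple if this subset does not have $k$ elements. The PS makes $L$ runs on disjoint clients and applies the majority rule in the metric $\dist$.
\end{phase}

No large tensor is ever stored. The matrix $Z_S$ is obtained from $Z=1$ by $\ell$ steps of the form $Z\gets\Pi_s(Z\otimes J)\Pi_s^\top$, and $a_i$ is computed similarly. There are at most $4^\ell\le Cp^{-\gamma}$ sets $S$. Hence the phase takes polynomially many arithmetic operations and eigendecompositions of polynomial size. It uses $O(1)$ communication rounds.

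\begin{theorem}\label{thm:one}
Fix $\gamma\in(0,1]$ and $\epsilon_0\in(0,1/4]$. Suppose that, for a large enough constant $C$,
\begin{equation}\label{eq:cond1}
n\ge C\log\frac1p,\qquad
M_2\ge CL\,\frac{d}{p^2}\log\frac dp,\qquad
M_+\ge CL\,\frac{k\min\{d,k\}}{p^{2+\gamma}} .
\end{equation}
For any $\theta_0$ with $\|\theta_0\|\le R$, with probability at least $1-\delta/2$, the output $\theta^{(0)}$ of Phase~\ref{ph:one} satisfies $\dist(\theta^{(0)},\theta^*)\le\epsilon_0\Delta$.
\end{theorem}

The proof is in Appendix~\ref{app:one}.

\begin{remark}[The number of regular clients]
The first phase of \cite{SXY22} uses only $\tilde O(1/p)$ anchors, so \eqref{eq:cond1} may look expensive. However, their main theorem also requires $\nu\log(e/\nu)$ to be a small multiple of $\rho/\kappa$, and so $\nu\le\rho$. By the first term of $\nu$ in \eqref{eq:old}, clients with $n_i\le c^{-1}\log(k/\rho)$ then hold at most a quarter of the data. By the second term and Cauchy--Schwarz, there are $\Omega(dk\log k/\rho^2)$ other clients. Thus, when $\rho\asymp p$, their hypotheses already supply the clients in \eqref{eq:cond1}, up to the constant in the local size, logarithmic factors, and the factor $p^{-\gamma}$. The last factor is immaterial once $d\ge kp^{-\gamma}$.
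\end{remark}

\subsection{Debiased clustering}

Each regular client sets aside its first $n$ points and cuts the rest into $\lfloor(n_i-n)/(3n)\rfloor$ \emph{chunks}. A chunk has three parts of $n$ points. Given current estimates $\theta=(\theta_1,\dots,\theta_k)$, the first part proposes a label, the second corrects it, and the third supplies a gradient.

Let $(X,y)$ be the first part, with $X\in\R^{n\times d}$. The chunk sets $\hat z=j$ if
\begin{equation}\label{eq:label}
\|y-X\theta_l\|^2-\|y-X\theta_j\|^2\ge n\alpha\Delta^2/16\qquad\text{for all }l\ne j,
\end{equation}
and sets $\hat z=0$ if there is no such $j$. This label can be wrong with a probability that does not decrease with $M$, even at $\theta=\theta^*$.

Now let $(X,y)$ be the second part, and fix $j\in[k]$. For a large constant $\lambda$, define nodes $a_l\in\R^n$ and a $k\times k$ matrix $K$ by
\[
a_l=X(\theta_l-\theta_j)/\lambda,\qquad K_{ll'}=\prod_{s=1}^n(1+a_{ls}a_{l's}).
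\]
Let $\chi_j=1$ if $K$ is invertible and $(K^{-1})_{jj}\le2$. Otherwise let $\chi_j=0$ and $F_j=0$. When $\chi_j=1$, define
\[
F_j(u)=\sum_{l=1}^k(K^{-1})_{jl}\prod_{s=1}^n(1+a_{ls}u_s),\qquad u\in\R^n .
\]
The weight of the chunk for cluster $j$ is
\begin{equation}\label{eq:W}
W_j=\ind{\hat z=j}\;F_j\big((y-X\theta_j)/\lambda\big).
\end{equation}

The polynomial $F_j$ vanishes at $a_l$ for every $l\ne j$. It has degree at most one in each variable, so adding independent centered noise to its arguments leaves its mean unchanged. Consequently, at $\theta=\theta^*$, a chunk from another cluster has $\E W_j=0$ \emph{exactly}, whatever the noise laws are. The weights may be negative. Multilinear polynomials form a space of dimension $2^n$, which is why $O(\log k)$ points are enough to interpolate $k$ nodes.

\begin{phase}[Debiased clustering]\label{ph:two}
The input is $\theta^{(0)}$ and a number of rounds $T\ge1$. Put
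\[
\pi_t=\frac1{4L}\Big(\frac1T+\frac1{(T-t+1)^2}\Big),\qquad t\in[T].
\]
\begin{enumerate}
\item Each chunk independently joins at most one group. It joins a counting group with probability $1/4$. For each of $L$ runs and each $t\in[T]$, it joins the group $\calC_t$ of that run with probability $\pi_t$. These probabilities sum to less than one.
\item Let $\hat Q_j$ be the number of chunks in the counting group with $\hat z=j$ at $\theta^{(0)}$. Set $\eta_{jt}=1/(16\pi_t\hat Q_j)$, or $0$ if $\hat Q_j=0$.
\item In each run, for $t=1,\dots,T$, the PS broadcasts $\theta^{(t-1)}$. Each chunk $i\in\calC_t$ computes its weights $W_{ij}$ at $\theta^{(t-1)}$, and the gradients $g_{ij}$ of its third part at $\theta_j^{(t-1)}$. The PS lets $\theta_j^{(t)}$ be the projection of
\[
\theta_j^{(t-1)}+\eta_{jt}\sum_{i\in\calC_t}W_{ij}\,g_{ij}
\]
onto the ball of radius $\epsilon_0\Delta$ about $\theta_j^{(0)}$.
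\item For each $j$, the output $\hat\theta_j$ is selected from the $L$ values of $\theta_j^{(T)}$ by the majority rule.
\end{enumerate}
\end{phase}

\begin{theorem}\label{thm:two}
There are constants $\lambda,\epsilon_0,C$, depending only on $C_0$, with the following property. Condition on the labels and on an input $\theta^{(0)}$ that is independent of the chunks given the labels. Suppose that $\max_j\|\theta_j^{(0)}-\theta_j^*\|\le\epsilon_0\Delta$, that $\min_jN_j\ge\rho N_+$, and that
\begin{equation}\label{eq:cond2}
n\ge C\log\frac1\rho,\qquad \rho N_+\ge CLT\Big(d+n\log\frac{kT}\delta\Big).
\end{equation}
Then, with probability at least $1-\delta/2$, for all $j\in[k]$,
\begin{equation}\label{eq:rate}
\|\hat\theta_j-\theta_j^*\|\le C\sigma\sqrt{\frac{dL}{N_j}}+C\Delta\sqrt{\frac{N_+}{N_j}}\;e^{-\alpha T/32}.
\end{equation}
\end{theorem}

\subsubsection{Analysis of one round}

Let $Q_{jt}$ be the number of chunks of cluster $j$ in $\calC_t$, and write $z_i$ for the label of chunk $i$. Before the projection, the error of the $j$-th iterate in round $t$ is
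\begin{equation}\label{eq:decomp}
(I-\eta_{jt}Q_{jt}\Sigma_j)\big(\theta_j^{(t-1)}-\theta_j^*\big)+A_j+E_j,
\end{equation}
where
\[
A_j=\eta_{jt}\sum_{i\in\calC_t:\,z_i=j}\big(g_{ij}-\mu_j(\theta_j^{(t-1)})\big),\qquad
E_j=\eta_{jt}\sum_{i\in\calC_t}\big(W_{ij}-\ind{z_i=j}\big)g_{ij}.
\]
The first two terms describe gradient descent with known labels. The cost of clustering is $E_j$, which the next lemma controls.

\begin{lemma}\label{lem:weights}
There are constants $\lambda\ge1$, $\epsilon_0\le1/8$, $c$ and $C$, depending only on $C_0$, such that the following holds. Let $n\ge C\log k$ and $\iota=e^{-cn}$. Fix $\theta$ with $r=\max_j\|\theta_j-\theta_j^*\|\le2\epsilon_0\Delta$. For a chunk from cluster $z$ and every $j\ne z$,
\[
\PP(\hat z\ne z)\le\iota,\qquad
\E(W_z-1)^2\le\iota^2,\qquad
\E W_j^2\le\iota^2(\sigma+r)^2,\qquad
|\E W_j|\le\iota r .
\]
\end{lemma}

The factor $r$ in the last bound is essential. It makes the bias proportional to the current error, so the contraction in \eqref{eq:decomp} absorbs it and no floor remains. Lemma~\ref{lem:weights} and Theorem~\ref{thm:two} are proved in Appendix~\ref{app:two}.

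\subsection{Global convergence}

\begin{theorem}\label{thm:main}
Fix $\gamma\in(0,1]$ and $\rho\in(0,1/k]$. Let $\sigma>0$ and $T=\lceil(32/\alpha)\log(2+\Delta\sqrt{N_+}/\sigma)\rceil$. Take $\lambda,\epsilon_0$ from Theorem~\ref{thm:two}, and suppose that \eqref{eq:cond1} and \eqref{eq:cond2} hold. Run Phase~\ref{ph:one} from any $\theta_0$ with $\|\theta_0\|\le R$, and then Phase~\ref{ph:two}. This takes polynomial time and $O(T)$ communication rounds. With probability at least $1-\delta-\PP(\min_jN_j<\rho N_+)$, after relabeling,
\begin{equation}\label{eq:main}
\|\hat\theta_j-\theta_j^*\|\le C\sigma\sqrt{\frac{d\log(1/\delta)}{N_j}}\qquad\text{for all }j\in[k].
\end{equation}
\end{theorem}

\begin{proof}
Phase~\ref{ph:one} reads no point of any chunk, so its output is independent of the chunks given the labels. Apply Theorem~\ref{thm:one} and then Theorem~\ref{thm:two}. By the choice of $T$, the second term in \eqref{eq:rate} is at most $C\sigma/\sqrt{N_j}$.
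\end{proof}

For constant $\delta$, the bound \eqref{eq:main} is the minimax rate of Gaussian linear regression with $N_j$ points. It therefore cannot be improved even if the labels of the regular clients are revealed. If these clients have equal sizes, one may take $\rho=p/2$, and the last failure probability is at most $ke^{-pM_+/8}$. Every client, regular or not, can also choose its own model. It selects the entry of $\theta^{(0)}$ with the smallest residual on its $n_i'$ points not read in Phase~\ref{ph:one}. When that phase succeeds, Lemma~\ref{lem:label} shows that the choice is wrong with probability at most $ke^{-cn_i'}$.

The local sample size in Theorem~\ref{thm:main} has the right order.

\begin{theorem}\label{thm:lower}
For every $A\ge1$ there is a constant $C_0$ with the following property. Let $k\ge16$ be a power of two and $d\ge2\log_2k$. Suppose that $M\le k^A$ and $n_i\le\log_2k$ for all $i$. There are two instances of the model, with $p_j=1/k$ and Gaussian features and noise, such that every estimator has $\dist(\hat\theta,\theta^*)\ge\Delta/2$ with probability at least $0.45$ on one of them.
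\end{theorem}

Take $d=2\log_2k$, $p=1/k$, $\rho=p/2$ and a small constant $\delta$. For every $C_0$ and all large $k$, Theorem~\ref{thm:main} succeeds with $k^6$ clients of size $O(\log k)$. Theorem~\ref{thm:lower} shows that this statement fails with size $o(\log k)$. Kong et al.\ \cite{KSKO20} conjectured that batches of size $\Omega(\log k)$ are necessary for polynomial sample complexity. Theorem~\ref{thm:lower} proves the version in which the constant noise level may depend on the degree of the polynomial. Its proof, in Appendix~\ref{app:lower}, uses moment matching, as \cite{RV17} did for Gaussian mixtures.

\begin{remark}[Limitations]
Our constants grow with $C_0$ and $1/\gamma$, and we do not claim that the numbers of clients in \eqref{eq:cond1} are optimal. Clients with fewer than $4n$ points help in Phase~\ref{ph:one} but do not count towards $N_j$. Unlike \cite{SXY22}, Phase~\ref{ph:two} takes one gradient step per round on fresh chunks, so \eqref{eq:cond2} limits $T$. In particular, when $\sigma=0$, the bound \eqref{eq:rate} gives an exponentially small error rather than exact recovery.
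\end{remark}

\appendix

\section{Coarse estimation without anchor clients}\label{app:one}

\subsection{Moment bounds and subspace estimation}

For a random vector $X$ and $q\ge2$, let $\|X\|_{(q)}=\sup_{\|u\|=1}\|\ip Xu\|_{L^q}$. A random matrix is treated as a vector with the Frobenius inner product.

We use Bernstein's inequality \cite[Theorem 2.8.1]{Ver18} in the following form. The average of $m$ independent centered variables with $\psi_1$-norm at most $s$ exceeds $Cs(\sqrt{u/m}+u/m)$ with probability at most $e^{-u}$. For a point of cluster $j$, every unit marginal of $(y-\ip x\theta)x$ has $\psi_1$-norm at most $Cs_j$, where $s_j=\sigma+\|\theta-\theta_j^*\|$. So, for a set $\calD$ of independent points of cluster $j$,
\begin{gather}
\|g(\calD,\theta)-\mu_j(\theta)\|_{(q)}\le Cq\,s_j/\sqrt{|\calD|},\label{eq:gmom}\\
\PP\bigg(\|g(\calD,\theta)-\mu_j(\theta)\|>Cs_j\sqrt{\frac d{|\calD|}}\Big(1+\frac ud\Big)\bigg)\le e^{-u}
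\qquad\text{if }|\calD|\ge d,\ u\ge0.\label{eq:gtail}
\end{gather}
The first bound follows by integrating the tail. The second follows by a union bound over a $1/2$-net of the sphere with at most $5^d$ elements.

\begin{lemma}\label{lem:tensor}
If $X$ and $Y$ are independent and $q\ge2$, then $\|X\otimes Y\|_{(q)}\le\|X\|_{(q)}\|Y\|_{(q)}$.
\end{lemma}

\begin{proof}
Let $A$ have rows $A_i$ and $\|A\|_F=1$. Conditioning on $Y$ gives $\E|X^\top AY|^q\le\|X\|_{(q)}^q\,\E\|AY\|^q$. The triangle inequality in $L^{q/2}$ gives $(\E\|AY\|^q)^{2/q}\le\sum_i\|\ip{A_i}Y\|_{L^q}^2\le\|Y\|_{(q)}^2$.
\end{proof}

The next lemma is a gap-free bound of the kind used in \cite{KSSKO20,SXY22}. The truncation in \eqref{eq:Yhat} lets us prove it from second moments alone.

\begin{lemma}\label{lem:pca}
Let $(z_i,a_i,a_i')$, $i\in[m]$, be independent triples with $\PP(z_i=j)=p_j$ and with vectors of dimension at most $D$. Suppose that, given $z_i=j$, the vectors $a_i$ and $a_i'$ are independent, have mean $\bar a_j$, and have $\|\cdot\|_{(2)}$-norm at most $\Lambda$. Let $\xi,\eta\in(0,1)$, $B=\Lambda^2D/\xi$ and $m\ge CD\xi^{-2}\log(2D/\eta)$. With probability at least $1-\eta$, the matrix $\Pi=\TopEig_B(\{a_i,a_i'\})$ satisfies
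\[
\|\bar a_j-\Pi^\top\Pi\bar a_j\|^2\le4\Lambda^2\xi/p\qquad\text{for all }j\in[k].
\]
\end{lemma}

\begin{proof}
Let $Y=\sum_jp_j\bar a_j\bar a_j^\top=\E a_ia_i'^\top$. Since $\E\|a_i\|^2\|a_i'\|^2\le\Lambda^4D^2$, a term of \eqref{eq:Yhat} is truncated with probability at most $\xi^2$. For a unit vector $u$ we have $\E\ip u{a_i}^2\ip u{a_i'}^2\le\Lambda^4$. Cauchy--Schwarz now gives $\|\E\hat Y-Y\|\le\Lambda^2\xi$.

Let $G_i=a_ia_i'^\top\ind{\|a_i\|\|a_i'\|\le B}$. Then $\|G_i\|\le B$, and both $\|\E G_iG_i^\top\|$ and $\|\E G_i^\top G_i\|$ are at most $\Lambda^4D$. Under these bounds, the matrix Bernstein inequality \cite[Theorem 6.1.1]{Tro15} gives, with probability at least $1-\eta$,
\[
\Big\|\frac1m\sum_i(G_i-\E G_i)\Big\|\le C\sqrt{\frac{\Lambda^4D\log(2D/\eta)}m}+\frac{CB\log(2D/\eta)}m\le\Lambda^2\xi .
\]
On this event $\|\hat Y-Y\|\le2\Lambda^2\xi$. The matrix $Y$ is positive semidefinite with rank at most $k$. So, by Weyl's inequality, every unit vector $u$ orthogonal to the rows of $\Pi$ satisfies
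\[
p_j\ip u{\bar a_j}^2\le u^\top Yu\le\lambda_{k+1}(\hat Y)+2\Lambda^2\xi\le4\Lambda^2\xi. \qedhere
\]
\end{proof}

\subsection{Parameters and the compression step}\label{app:param}

Write $\bar k=\min\{d,k\}$, and note that $p\le1/k\le1/2$. By \eqref{eq:gmom}, a single-point gradient at any $\theta$ with $\|\theta\|\le R$ has $\|\cdot\|_{(2)}$-norm at most a constant $\Lambda_1\ge1$. Set
\begin{gather*}
\epsilon=\frac{\alpha\epsilon_0\Delta}{18},\qquad
T_1=\Big\lceil\frac1\alpha\log\frac6{\epsilon_0\Delta}\Big\rceil,\qquad
n_H=\Big\lceil\frac{\log(100k)}p\Big\rceil,\qquad
\ell=\Big\lceil\frac{\gamma\log(1/p)}{2\log(2^{26}\epsilon^{-8})}\Big\rceil,\\
\omega=\frac14\Big(\frac{\epsilon^2}{32}\Big)^{\ell},\qquad
\xi_1=\frac{\epsilon^2p}{4\Lambda_1^2},\qquad
\xi_2=\frac{p\,\omega^2}{4\cdot8^\ell},\qquad
B_1=\frac{\Lambda_1^2d}{\xi_1},\qquad
B_2=\frac{4^\ell k(\bar k+1)}{\xi_2},\\
\eta=\frac1{100\,n_HT_1(\ell+1)},\qquad
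m_1=\Big\lceil C_1\frac d{p^2}\log\frac dp\Big\rceil,\qquad
m_2=\big\lceil C_1k\bar k\,p^{-2-3\gamma/4}\big\rceil,
\end{gather*}
where $C_1$ is a large constant. The choice of $\ell$ ensures that
\begin{equation}\label{eq:xi}
\xi_2^{-2}=2^{12}p^{-2}(2^{26}\epsilon^{-8})^\ell\le Cp^{-2-\gamma/2},\qquad \ell\ge c\log(1/p).
\end{equation}
Two further constants $q\ge2$ and $\tau\le1/2$ will be chosen last. None of the parameters above depends on them. By \eqref{eq:gmom}, we can then take $b$ to be a constant so large that every block gradient $h$ of cluster $j$ satisfies
\begin{equation}\label{eq:tau}
\|h-v_j\|_{(q)}\le\tau,\qquad\text{where } v_j=U^\top\mu_j(\theta)\text{ and }\|v_j\|\le1.
\end{equation}

Fix a pilot and an update. Condition on the label of the pilot and on all data read in earlier updates. This fixes $\theta$. It does not affect the fresh clients, or the law of the pilot's unread points given its label. Let $\phi_j=(1,v_j)$ and $\Psi_j=\phi_j^{\otimes\ell}$, so that $\|\Psi_j\|\le2^{\ell/2}$. Each $\Gamma_s$ has at most $k$ rows, and they are orthonormal. Hence $P=\Gamma_\ell^\top\Gamma_\ell$ is an orthogonal projection.

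\begin{lemma}\label{lem:compress}
With probability at least $1-(\ell+1)\eta$, for all $j\in[k]$,
\begin{equation}\label{eq:good}
\|\mu_j(\theta)-Uv_j\|\le\epsilon,\qquad\|\Psi_j-P\Psi_j\|\le\omega .
\end{equation}
\end{lemma}

\begin{proof}
The first bound is Lemma~\ref{lem:pca} with $(D,\Lambda,\xi)=(d,\Lambda_1,\xi_1)$, since $\log(2d/\eta)\le C\log(d/p)$.

At level $s$ of Step 2, condition on $U$ and $\Gamma_{s-1}$. Given $z_i=j$, the vectors $a_i,a_i'$ are independent with mean $\bar a_j=(\Gamma_{s-1}\phi_j^{\otimes(s-1)})\otimes\phi_j$. Since $\|\tilde h\|_{(2)}\le\sqrt2+\tau\le2$, Lemma~\ref{lem:tensor} bounds their $\|\cdot\|_{(2)}$-norms by $2^\ell$. We apply Lemma~\ref{lem:pca} with $(D,\Lambda,\xi)=(k(\bar k+1),2^\ell,\xi_2)$. The number $m_2$ is large enough, by \eqref{eq:xi} and $\log(2D/\eta)\le Cp^{-\gamma/4}$.

Put $e_s=\|\phi_j\|^{2s}-\|\Gamma_s\phi_j^{\otimes s}\|^2$, so that $e_0=0$. If all $\ell$ applications succeed, then
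\[
e_s=\|\phi_j\|^2e_{s-1}+\|\bar a_j\|^2-\|\Pi_s\bar a_j\|^2\le2e_{s-1}+4^{\ell+1}\xi_2/p .
\]
Therefore $\|\Psi_j-P\Psi_j\|^2=e_\ell\le4\cdot8^\ell\xi_2/p=\omega^2$.
\end{proof}

\subsection{The gradient test}

\begin{lemma}\label{lem:test}
Condition on $U$ and $\Gamma_\ell$ satisfying \eqref{eq:good}. Suppose that the pilot has label $j$ and that client $i$ in Step 3 has label $j'$.
\begin{enumerate}
\item[(a)] If $j'=j$, the client is rejected with probability at most $4k^2(512\tau^2/\epsilon^4)^\ell$.
\item[(b)] If $\|v_j-v_{j'}\|\ge\epsilon$, the client is accepted with probability at most $(64\tau^2/\epsilon^2)^\ell+2^{-(q-2)\ell}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The vectors $w_s=h_s-h_{i,s}$ are independent with mean $v=v_j-v_{j'}$. By \eqref{eq:tau}, $\|w_s-v\|_{(q)}\le2\tau$. The map $J$ is linear and $\|J(w)\|_F=\sqrt2\|w\|$. So Lemma~\ref{lem:tensor} shows that $J_S=\bigotimes_{s\in S}J(w_s)$ satisfies
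\begin{equation}\label{eq:JS}
\|J_S\|_{(q)}\le\big(\sqrt2\,(\|v\|+2\tau)\big)^\ell .
\end{equation}

(a) Here $v=0$. Each entry of $Z_S$ is the inner product of $J_S$ with a matrix of unit Frobenius norm. Hence $\E\|Z_S\|_F^2\le k^2(8\tau^2)^\ell$. Apply Markov's inequality and a union bound over at most $4^\ell$ sets $S$.

(b) By Chebyshev's inequality, $\PP(\ip{w_s}v<\|v\|^2/2)\le16\tau^2/\epsilon^2$. The probability that this event occurs for at least $\ell$ of the $2\ell$ indices is at most $4^\ell(16\tau^2/\epsilon^2)^\ell$. Otherwise, by \eqref{eq:J}, some set $S$ satisfies
\begin{equation}\label{eq:signal}
\Psi_j^\top J_S\Psi_{j'}=\prod_{s\in S}\ip{w_s}v\ge(\epsilon^2/2)^\ell .
\end{equation}

Let $G=P\Psi_j\Psi_{j'}^\top P-\Psi_j\Psi_{j'}^\top$. By \eqref{eq:good}, $\|G\|_F\le2\cdot2^{\ell/2}\omega$. Since $\|v\|+2\tau\le4$, the bound \eqref{eq:JS} gives, for each fixed $S$,
\[
\|\ip{J_S}G\|_{L^q}\le2\cdot8^\ell\omega=\tfrac12(\epsilon^2/4)^\ell .
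\]
By Markov's inequality and a union bound, $|\ip{J_S}G|\le\frac12(\epsilon^2/2)^\ell$ for all $S$, except with probability $4^\ell2^{-q\ell}$. For the set $S$ in \eqref{eq:signal} we then have
\[
2^\ell\|Z_S\|_F\ge(\Gamma_\ell\Psi_j)^\top Z_S(\Gamma_\ell\Psi_{j'})
=\Psi_j^\top J_S\Psi_{j'}+\ip{J_S}G\ge\tfrac12(\epsilon^2/2)^\ell .
\]
So the client is rejected.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:one}}

Consider one run. We exclude five events, each of probability at most $1/100$.
\begin{enumerate}
\item Some cluster has no pilot. This has probability at most $ke^{-pn_H}\le1/100$.
\item The bounds \eqref{eq:good} fail for some pilot and update. This has probability at most $n_HT_1(\ell+1)\eta=1/100$.
\item Some test makes one of the two errors in Lemma~\ref{lem:test} although \eqref{eq:good} holds. There are $n_HT_1m_2\le Cp^{-7}$ tests. Since $\ell\ge c\log(1/p)$ and $4k^2\le p^{-4}$, both error probabilities are below any prescribed power of $p$ once $q$ and $1/\tau$ are large enough constants. We fix $q$ and $\tau$ so that the union bound is at most $1/100$.
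\item For some pilot and update, fewer than $pm_2/2$ of the clients in Step 3 share the label of the pilot. By Chernoff's bound this has probability at most $n_HT_1e^{-pm_2/8}\le1/100$.
\item For some pilot and update, at least $pm_2/2$ clients are accepted, but the average of $h_{i,0}-v_{z_i}$ over them has norm above $\epsilon$. Given $U$ and the labels, these vectors are centered, mutually independent, and independent of the tests. The average therefore has mean square at most $2\bar k\tau^2/(pm_2)$. By Markov's inequality the event has probability at most $n_HT_1\bar k/(\epsilon^2pm_2)$, which is at most $1/100$ for large $C_1$.
\end{enumerate}

Suppose that none of these events occurs, and take a pilot with label $j$. In each update, all clients of cluster $j$ in Step 3 are accepted, and every accepted client has $\|v_{z_i}-v_j\|<\epsilon$. Thus $\|\bar h-v_j\|\le2\epsilon$ and $\|U\bar h-\mu_j(\theta)\|\le3\epsilon$. Projection onto a ball containing $\theta_j^*$ does not increase the distance to $\theta_j^*$. So the new iterate $\theta^+$ satisfies
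\[
\|\theta^+-\theta_j^*\|\le\|(I-\Sigma_j)(\theta-\theta_j^*)\|+3\epsilon\le(1-\alpha)\|\theta-\theta_j^*\|+3\epsilon .
\]
After $T_1$ updates the error is at most $e^{-\alpha T_1}+3\epsilon/\alpha\le\epsilon_0\Delta/3\le\Delta/12$. A maximal $\Delta/2$-separated subset then contains exactly one iterate from each cluster.

Each run therefore returns a tuple within $\epsilon_0\Delta/3$ of $\theta^*$ with probability at least $0.95$. The runs are independent, so the majority rule gives the stated accuracy and confidence.

Finally, a client uses at most $(2\ell+1)bT_1\le C\log(1/p)$ points. Step 1 uses $LT_1m_1$ clients in total. The pilots and the other steps use
\[
L\big(n_H+T_1(\ell+1)m_2\big)\le CLk\bar kp^{-2-\gamma}
\]
regular clients. If the constant in \eqref{eq:cond1} is large enough, all these clients can be chosen distinct. \qed

\section{Proofs for debiased clustering}\label{app:two}

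Throughout this appendix we condition on the labels.

\subsection{Proof of Lemma~\ref{lem:weights}}

Since $r\le\Delta/4$, we have $\Delta/2\le\|\theta_l-\theta_{l'}\|\le2$ for $l\ne l'$. We will choose constants in the order $c_1,\lambda,c_2,\epsilon_0$. The first three remain valid when $\epsilon_0$ is decreased.

\begin{lemma}\label{lem:label}
If $\epsilon_0$ is small enough, then for every $n\ge1$ and $j\ne z$,
\[
\PP(\hat z\ne z)\le ke^{-c_1n},\qquad\PP(\hat z=j)\le C(\sigma+r)^2e^{-c_1n}.
\]
\end{lemma}

\begin{proof}
Let $(X,y)$ be the first part of the chunk. Put $c_*=\alpha\Delta^2/16$, $v=X(\theta_j-\theta_z)$ and $u=y-X\theta_z=\zeta+X(\theta_z^*-\theta_z)$. Then
\[
\|y-X\theta_j\|^2-\|y-X\theta_z\|^2=\|v\|^2-2\ip uv .
\]
This is a sum of $n$ independent terms with $\psi_1$-norm at most $C$. Each has mean at least $\alpha\Delta^2/4-4r\ge2c_*$. Bernstein's inequality and a union bound over $j$ give the first claim.

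If $\hat z=j$, then \eqref{eq:label} gives $2\ip uv\ge\|v\|^2+c_*n$. Hence $v\ne0$ and $\ip u{v/\|v\|}\ge\sqrt{c_*n}$. So one of the following holds:
\[
\ip\zeta{v/\|v\|}\ge\tfrac12\sqrt{c_*n},\qquad\text{or}\qquad\|X(\theta_z^*-\theta_z)\|^2\ge c_*n/4 .
\]
Given $X$, the first event has probability at most $\exp(-cn/\sigma^2)$, because the noise is independent, centered and sub-Gaussian. For the second, the $\psi_2$ bound gives $\E\exp\big(\|X(\theta_z^*-\theta_z)\|^2/(C_0r)^2\big)\le2^n$. So its probability is at most $2^n\exp(-c_*n/(2C_0r)^2)$, which is at most $\exp(-cn/r^2)$ for small $\epsilon_0$. If $\sigma=0$ or $r=0$, the corresponding event is impossible. Finally, for $0<s=\sigma+r\le C_0+1$, the inequality $e^{-x}\le1/x$ gives
\[
e^{-cn/s^2}\le(2s^2/c)\,e^{-cn/(2s^2)}\le Cs^2e^{-c_1n}. \qedhere
\]
\end{proof}

Now let $(X,y)$ be the second part, which is independent of $\hat z$. Fix $j\in[k]$ and use the nodes $a_l$ and the matrix $K$ that define $F_j$. Let
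\[
\Phi(a)=\bigotimes_{s=1}^n(1,a_s),
\]
so that $K_{ll'}=\ip{\Phi(a_l)}{\Phi(a_{l'})}$. When $\chi_j=1$, put $f=\sum_l(K^{-1})_{jl}\Phi(a_l)$. Then
\begin{equation}\label{eq:dual}
F_j(u)=\ip f{\Phi(u)},\qquad F_j(a_l)=\ind{l=j},\qquad\|f\|^2=(K^{-1})_{jj}\le2 .
\end{equation}
Both $\chi_j$ and $f$ depend only on $X$. The argument of $F_j$ in \eqref{eq:W} is
\[
u=a_z+h+\zeta/\lambda,\qquad\text{where } h=X(\theta_z^*-\theta_z)/\lambda .
\]

\paragraph{Chunks from another cluster.}
Let $j\ne z$. The coordinates of $u$, $a_z$ and $a_z+h$ have second moments at most $C_2/\lambda^2$, where $C_2=4+C_0^2$. By \eqref{eq:dual} and the independence of the points,
\[
\E F_j(u)^2\le2\,\E\|\Phi(u)\|^2=2\prod_s(1+\E u_s^2)\le2e^{C_2n/\lambda^2}.
\]
Since the noise coordinates are independent and centered, $\E[\Phi(u)\mid X]=\Phi(a_z+h)$. Also $F_j(a_z)=0$. Replacing one tensor factor at a time, we obtain
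\begin{align*}
|\E F_j(u)|&\le\sqrt2\;\E\|\Phi(a_z+h)-\Phi(a_z)\|\\
&\le\sqrt2\sum_{s=1}^n\E|h_s|\prod_{s'<s}\E\sqrt{1+(a_{zs'}+h_{s'})^2}\,\prod_{s'>s}\E\sqrt{1+a_{zs'}^2}
\;\le\;\sqrt2\,nr\,e^{C_2n/\lambda^2}.
\end{align*}
Choose $\lambda\ge\max\{1,C_0\}$ with $C_2/\lambda^2\le c_1/2$. Multiplying by $\PP(\hat z=j)$ gives
\begin{equation}\label{eq:wrong}
\E W_j^2\le C(\sigma+r)^2e^{-c_1n/2},\qquad|\E W_j|\le Cnr\,e^{-c_1n/2}.
\end{equation}

\paragraph{Chunks from the same cluster.}
Let $j=z$. Define $\bar K_{ll'}=K_{ll'}/\sqrt{K_{ll}K_{l'l'}}$ and $\Xi=\|\bar K-I\|_F$. For $l\ne l'$,
\[
\bar K_{ll'}^2=\prod_{s=1}^n\Big(1-\frac{(a_{ls}-a_{l's})^2}{(1+a_{ls}^2)(1+a_{l's}^2)}\Big).
\]
Write $a=a_{ls}$ and $a'=a_{l's}$. Then $\E(a-a')^2\ge\alpha\Delta^2/(4\lambda^2)$, and $a,a'$ have bounded sixth moments. By Cauchy--Schwarz,
\[
\E\frac{(a-a')^2}{(1+a^2)(1+a'^2)}\ge\frac{\big(\E(a-a')^2\big)^2}{\E\big[(a-a')^2(1+a^2)(1+a'^2)\big]}\ge c_2 .
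\]
The $n$ factors are independent, so $\E\Xi^2\le k^2e^{-c_2n}$.

Since $a_j=0$, we have $K_{jj}=1$. If $\Xi\le1/2$, then $K$ is invertible and
\[
(K^{-1})_{jj}=(\bar K^{-1})_{jj}\le(1-\Xi)^{-1}\le1+2\Xi\le2 .
\]
Thus $\PP(\chi_j=0)\le4\E\Xi^2$. Moreover, $\|f\|^2-1\le2\Xi$ whenever $\chi_j=1$; for $\Xi>1/2$ this follows from $\|f\|^2\le2$.

We have $\ip{\Phi(0)}{\Phi(u)}=1$ for all $u$, and $\ip f{\Phi(0)}=F_j(a_j)=1$. So, when $\chi_j=1$,
\[
F_j(u)-1=\ip{f-\Phi(0)}{\Phi(u)},\qquad\|f-\Phi(0)\|^2=\|f\|^2-1\le2\Xi .
\]
Here $u=h+\zeta/\lambda$, and therefore
\[
\E[\Phi(u)\Phi(u)^\top\mid X]=\bigotimes_{s=1}^n\begin{pmatrix}1&h_s\\ h_s&h_s^2+\E\zeta_s^2/\lambda^2\end{pmatrix}.
\]
Since $\lambda\ge\sigma$, the $s$-th factor has norm at most $1+|h_s|+h_s^2\le(1+|h_s|)^2$. Using Cauchy--Schwarz and $\|h_s\|_{L^4}\le Cr$, we get
\[
\E\big[\chi_j(F_j(u)-1)^2\big]\le2\,\E\Big[\Xi\prod_s(1+|h_s|)^2\Big]\le2ke^{-c_2n/2}(1+Cr)^{2n}\le2ke^{-c_2n/4},
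\]
provided that $\epsilon_0$ is small enough. Since $W_z=0$ when $\hat z\ne z$ or $\chi_z=0$,
\begin{equation}\label{eq:right}
\E(W_z-1)^2\le ke^{-c_1n}+4k^2e^{-c_2n}+2ke^{-c_2n/4}.
\end{equation}
For $n\ge C\log k$, the prefactors in Lemma~\ref{lem:label}, \eqref{eq:wrong} and \eqref{eq:right} are absorbed by decreasing the exponent. This proves Lemma~\ref{lem:weights}. \qed

\subsection{Proof of Theorem~\ref{thm:two}}

\paragraph{Group sizes.}
Let $Q_j$ be the number of chunks of cluster $j$, and let $Q=\sum_jQ_j$. A regular client has between $n_i/(7n)$ and $n_i/(3n)$ chunks. Hence $Q_j\ge N_j/(7n)$ and $Q_j\ge\rho Q/3$. Given the labels, all chunks are independent, including those of one client. Note that $\rho\le1/k$. So the first condition in \eqref{eq:cond2} lets us apply Lemma~\ref{lem:weights}, and makes $\iota\sqrt n/\rho^2$ smaller than any prescribed constant.

Each $\hat Q_j$ is a sum of independent Bernoulli variables. Its mean lies between $(1-\iota)Q_j/4$ and $(Q_j+\iota Q)/4$, and hence in $[0.2Q_j,0.3Q_j]$. Each $Q_{jt}$ is binomial with mean $\pi_tQ_j\ge\rho N_+/(28nLT)$. By Chernoff's bound and \eqref{eq:cond2}, with probability at least $1-\delta/4$,
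\[
Q_j/8\le\hat Q_j\le Q_j/2,\qquad\pi_tQ_j/2\le Q_{jt}\le2\pi_tQ_j
\]
for all $j$, all $t$ and all runs. Condition on the group assignments and on the data of the counting group, and suppose that these bounds hold. The $L$ runs are then independent, and
\begin{equation}\label{eq:steps}
\frac1{16}\le\eta_{jt}Q_{jt}\le1,\qquad\eta_{jt}\le\frac1{2\pi_tQ_j},\qquad|\calC_t|\le\frac{6\pi_tQ_j}\rho .
\end{equation}

\paragraph{One round.}
Fix a run and let $V_t=\max_j\sqrt{N_j}\,\|\theta_j^{(t)}-\theta_j^*\|$. Condition on the rounds before $t$, and write $\|\cdot\|_{L^2}$ for the conditional root mean square. Let $r=\max_j\|\theta_j^{(t-1)}-\theta_j^*\|$. Then $r\le V_{t-1}/\sqrt{\rho N_+}$, and the projections ensure that $r\le2\epsilon_0\Delta$. The $j$-th ball contains $\theta_j^*$, so it suffices to bound the three terms of \eqref{eq:decomp}.

By \eqref{eq:steps}, $\|I-\eta_{jt}Q_{jt}\Sigma_j\|\le1-\alpha/16$.

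The vector $A_j$ is $\eta_{jt}Q_{jt}\le1$ times a centered gradient on $nQ_{jt}\ge\pi_tN_j/14\ge d$ points of cluster $j$. A volume argument gives $k\le(1+2R/\Delta)^d$, so $\log k\le Cd$. Using \eqref{eq:gtail}, taking a union bound over $j$, and integrating the tail, we obtain
\begin{equation}\label{eq:A}
\Big\|\max_j\sqrt{N_j}\,\|A_j\|\Big\|_{L^2}\le C(\sigma+r)\sqrt{d/\pi_t}.
\end{equation}

For $E_j$, note that $\tilde W_{ij}=W_{ij}-\ind{z_i=j}$ is independent of $g_{ij}$. If $z_i=j$, then $\|\E g_{ij}\|\le r$ and $\E\|g_{ij}\|^2\le Cd(\sigma+r)^2$. If $z_i\ne j$, then $\|\E g_{ij}\|\le2$ and $\E\|g_{ij}\|^2\le Cd$. In both cases Lemma~\ref{lem:weights} gives
\[
\|\E\tilde W_{ij}g_{ij}\|\le2\iota r,\qquad\E\|\tilde W_{ij}g_{ij}\|^2\le C\iota^2(\sigma+r)^2d .
\]
We sum the means and the variances over the independent chunks. By \eqref{eq:steps} and $N_j\le7nQ_j$,
\begin{align*}
\sqrt{N_j}\,\big\|\,\|E_j\|\,\big\|_{L^2}
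&\le\sqrt{N_j}\,\eta_{jt}\Big(2\iota r|\calC_t|+C\iota(\sigma+r)\sqrt{d|\calC_t|}\Big)\\
&\le C\iota\rho^{-3/2}V_{t-1}+C\iota\sqrt{n/\rho}\,(\sigma+r)\sqrt{d/\pi_t}.
\end{align*}
Taking the maximum over $j$ inside the norm costs a factor of at most $\sqrt k\le\rho^{-1/2}$. Since $\iota\sqrt n/\rho^2$ is small,
\begin{equation}\label{eq:E}
\Big\|\max_j\sqrt{N_j}\,\|E_j\|\Big\|_{L^2}\le\frac\alpha{64}V_{t-1}+(\sigma+r)\sqrt{d/\pi_t}.
\end{equation}

Finally, $r\sqrt{d/\pi_t}\le V_{t-1}\sqrt{4LTd/(\rho N_+)}$. By \eqref{eq:cond2}, the terms containing $r$ in \eqref{eq:A} and \eqref{eq:E} sum to at most $\alpha V_{t-1}/64$. Altogether,
\[
\|V_t\|_{L^2}\le(1-\alpha/32)V_{t-1}+C\sigma\sqrt{d/\pi_t}.
\]

\paragraph{All rounds.}
Average over the earlier rounds using Minkowski's inequality, and iterate. Since $V_0\le\Delta\sqrt{N_+}$ and $\pi_t^{-1/2}\le2\sqrt L\,(T-t+1)$,
\begin{align*}
(\E V_T^2)^{1/2}&\le e^{-\alpha T/32}\Delta\sqrt{N_+}+C\sigma\sqrt{dL}\sum_{s\ge0}(s+1)(1-\alpha/32)^s\\
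&\le e^{-\alpha T/32}\Delta\sqrt{N_+}+C\sigma\sqrt{dL}.
\end{align*}
By Markov's inequality, each run has $V_T$ at most four times this bound with probability at least $15/16$. With probability at least $1-\delta/4$, more than half of the runs do. On that event the majority rule gives \eqref{eq:rate} for all $j$ simultaneously. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The statement is invariant under rescaling the responses, so we use $R=1$. Write $k=2^r$ with $r\ge4$.

\paragraph{Two sets with matching moments.}
Call a vector in $\mathbb F_2^{2r}$ \emph{light} if its Hamming weight is at most $r/10$. The binary entropy of $1/20$ is below $0.29$, so there are at most $2^{0.58r}$ light vectors. Let $G$ be a uniformly random $(r+1)\times2r$ matrix over $\mathbb F_2$, and let $G_0$ consist of its first $r$ rows. The probability that $aG$ is light for some $a\ne0$ is at most $2\cdot2^{-0.42r}$. The probability that $G_0v=0$ for some light $v\ne0$ is at most $2^{-0.42r}$. The sum is less than one, so we can fix $G$ for which neither event occurs.

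Map each word $aG$ to the unit vector with coordinates $(-1)^{(aG)_s}/\sqrt{2r}$, padded with zeros to length $d$. Let $\Theta_0$ and $\Theta_1$ be the images of $\{a:a_{r+1}=0\}$ and $\{a:a_{r+1}=1\}$. Each has $k$ elements, and all $2k$ vectors are at pairwise distance at least $\Delta=1/\sqrt5$.

Let $S_{b,t}=k^{-1}\sum_{\theta\in\Theta_b}\theta^{\otimes t}$ for $b\in\{0,1\}$. On these vectors, a monomial of degree $t\le r/10$ is a constant multiple of $(-1)^{aGv}$ for some light $v$. If $v=0$, it is constant. If $v\ne0$, it averages to zero over each $\Theta_b$, because $G_0v\ne0$. Thus $S_{0,t}=S_{1,t}$ for $t\le r/10$. Also $\|S_{b,t}\|\le1$ for all $t$.

\paragraph{Indistinguishability.}
Let $x\sim\mathcal N(0,I)$ and $\zeta\sim\mathcal N(0,\sigma^2)$. Choose the constant $\sigma$ so that $\varrho=1/(1+\sigma^2)$ satisfies $2\varrho=2^{-20(A+2)}$. Let $P_*$ be the law under which $x\sim\mathcal N(0,I)$ and $y\sim\mathcal N(0,1+\sigma^2)$ are independent. For a unit vector $\theta$, Mehler's formula gives the density of one regression point with respect to $P_*$ as
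\[
f_\theta(x,y)=\sum_{t\ge0}\varrho^{t/2}H_t(\ip x\theta)\,H_t(\sqrt\varrho\,y),
\]
where $H_t$ are the orthonormal Hermite polynomials. Since $\E H_t(\ip x\theta)H_t(\ip x{\theta'})=\ip\theta{\theta'}^t$, we have $\E_{P_*}f_\theta f_{\theta'}=(1-\varrho\ip\theta{\theta'})^{-1}$.

Extra data can only help an estimator, so assume that every client has exactly $r$ points. Let $\bar f_b=k^{-1}\sum_{\theta\in\Theta_b}f_\theta^{\otimes r}$ be the density of one client's data in the instance with parameters $\Theta_b$. Expanding $(1-\varrho\ip\theta{\theta'})^{-r}$ in a power series gives
\begin{align*}
\|\bar f_0-\bar f_1\|_{L^2(P_*^{\otimes r})}^2
&=\sum_{t>r/10}\binom{r+t-1}t\varrho^t\,\|S_{0,t}-S_{1,t}\|^2\\
&\le4(2\varrho)^{r/10}\sum_{t\ge0}\binom{r+t-1}t2^{-t}=4(2\varrho)^{r/10}2^r=4k^{-2A-3}.
\end{align*}
The total variation distance is therefore at most $k^{-A-1}$ for one client, and at most $1/k$ for $M\le k^A$ independent clients. No output is at distance less than $\Delta/2$ from both $\Theta_0$ and $\Theta_1$. Hence every estimator fails on one of the two instances with probability at least $(1-1/k)/2\ge0.45$. \qed

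\end{document}
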